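# Data-Dependent Probability Estimation for Small Events in Arbitrary Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many observations are needed to estimate the probability of a set of $k$ points that a known rule selected from those same observations? The empirical estimate requires $\Theta(k)$ of them. Feldman, Kale, Majid, and Talwar [FKMT26] showed that $O(\sqrt d\log d)$ suffice when the entire domain has $d$ points, but this says nothing about a short list drawn from a large universe. We prove that the sample complexity for any sufficiently small constant mean squared error is $\Theta(\sqrt k)$. The upper bound holds for every rule, every countable domain, and every distribution.

The known bound rests on sample amplification, which we show to be impossible for the distributions at issue here until the sample size reaches order $k^{2/3}$. Our result follows instead from a stability theorem for Bayesian prediction. Under every prior and at every sample size $n$, one more observation barely changes the predictive probabilities that are much larger than $1/n^2$. To prove it, we amplify the sample with the help of a short piece of advice about the unknown distribution, and then show that the advice is almost useless for prediction.

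## 1 Introduction

Many procedures turn a sample into a short list. A cache stores $k$ keys chosen from a log of requests, a tokenizer keeps $k$ strings chosen from a corpus, and a password model proposes $k$ guesses after training on leaked passwords. The quality of the list is the probability that a new observation belongs to it. The list may contain items that were never observed, and it is drawn from a universe that is enormous or infinite.

Evaluating such a list on the data that produced it is an instance of *data-dependent probability estimation* [GNSW24a, GNSW24b, FKRTT26]. A known rule maps $n$ independent observations to an event, and we must estimate the probability of the event without further observations. The rule need not be stable, so the event selected from a subsample may be unrelated to the event of interest.

On a domain of size $d$, Feldman, Kale, Majid, and Talwar [FKMT26] achieve constant error for every rule with $O(\sqrt d\log d)$ observations. The parameter $d$ restricts two different objects in their theorem: the support of the distribution and the selected event. Their square root comes from the first restriction. When the support is small, a sample contains many repetitions, and one more repetition goes unnoticed. In the examples above only the second restriction is available, which leads us to ask:

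> *Does the square-root saving survive when only the selected event is small, and the domain and the distribution are arbitrary?*

### 1.1 Our Results

We show that it does, with no logarithmic loss. Let $\mathcal X$ be a finite or countable set. A rule $\mathcal G$ assigns to each $S\in\mathcal X^n$ a query $f_S\colon\mathcal X\to[0,1]$, whose value on a distribution $D$ is $D(f_S)=\sum_xD(x)f_S(x)$. The rule has *size at most $k$* if $\sum_xf_S(x)^2\le k$ for every $S$. For the indicator of an event, this means that the event has at most $k$ points.

**Theorem 1.1 (Small events).** *Let $n,k\ge1$. For every countable $\mathcal X$ and every rule of size at most $k$, there is an estimator $\hat p\colon\mathcal X^n\to[0,1]$ such that*
$$
\sup_D\ \mathbb E_{S\sim D^n}\big[(\hat p(S)-D(f_S))^2\big]=O\big(\log^{-1/17}(2+n^2/k)\big).
$$
*The supremum ranges over all distributions on $\mathcal X$, and the implied constant is absolute.*

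By [FKMT26, Theorem 1.2], for every $k\ge2$ some rule on a domain of $k$ points forces error $\Omega(\min\{1,\sqrt k/n\})$. Hence the worst-case error over rules of size $k$ tends to zero **if and only if $k=o(n^2)$**, and the sample complexity for a sufficiently small constant error is $\Theta(\sqrt k)$. The best previous upper bound that we know is $O(\min\{k,\sqrt d\log d\})$, where $d=|\mathcal X|$. The special case $k=d$ also answers the question in [FKRTT26] and [FKMT26, Section 9] of whether $d=o(n^2)$ suffices.

The theorem is information-theoretic. Its estimator comes from the minimax theorem, and we do not give an efficient implementation. We also do not obtain a polynomial dependence on the accuracy: for error $\alpha$, the bound is $\sqrt k\,\exp(O(\alpha^{-17}))$ observations.

Two consequences concern learning. A classifier on $k$ possible inputs is correct on exactly $k$ input–label pairs. Thus the test error of any known learning algorithm on these inputs can be estimated from $O(\sqrt k)$ training examples, even with infinitely many labels and arbitrary label noise. Next, suppose that one rule modifies the event selected by another on $o(n^2)$ points. Applying the theorem to the added points and to the removed points estimates the effect of the modification, even when neither event can be estimated.

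**Stability of Bayesian prediction.** Theorem 1.1 follows from a statement that involves no rule. Draw $D$ from a prior, and let $q_t$ be the conditional distribution of the next observation given the first $t$. For $\tau>0$, define
$$
H_\tau(p,q)^2=\sum_x\Big(\sqrt{p(x)+\tau}-\sqrt{q(x)+\tau}\Big)^2 .
$$
This is a Hellinger distance that disregards probabilities much smaller than $\tau$.

**Theorem 1.2 (Stability).** *For every finitely supported prior on distributions over a countable set, every $n\ge1$, and every $\tau\in(0,1]$,*
$$
\mathbb E\,H_\tau(q_{n+1},q_n)=O\big(\log^{-1/17}(2+n^2\tau)\big).
$$

The prior may depend on $n$. The scale $1/n^2$ is optimal, since a smaller scale would contradict the lower bound above through the reduction in Section 4.

**Other notions of smallness.** The number of points in the event cannot be replaced by the size of the support, or by the number of cells in a partition that generates the events.

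**Proposition 1.3.** *Let $n\le m/2$. In each of the following settings there is a rule for which every estimator has worst-case mean squared error at least $1/256$.*

*(a) The distribution is promised to have at most $m$ points in its support.*

*(b) Every selected event is a union of cells of one fixed partition of the domain into $2m$ cells.*

In setting (a), a sample can be amplified as soon as $n\gg\sqrt m$, and yet estimation is impossible. In the setting of Theorem 1.1 the situation is reversed.

**Proposition 1.4.** *Let $(n+1)^3\le k^2$. For every randomized map $\mathsf{Amp}\colon\mathbb N^n\to\mathbb N^{n+1}$, there is a distribution $D$ that gives mass $1/2$ to a set of $k$ points and satisfies $\mathrm{TV}(\mathsf{Amp}(D^n),D^{n+1})\ge1/3$.*

### 1.2 Related Work

**Data-dependent probability estimation.** Gastpar, Nachum, Shafer, and Weinberger [GNSW24a, GNSW24b] asked when the error of a known learning algorithm can be estimated from its training set. Feldman, Kale, Raman, Talwar, and Tewari [FKRTT26] formulated the problem for general events and related it, by a minimax argument, to Bayesian adaptive data analysis [Eld16]. Their upper bounds require stability, limited mutual information, or small VC dimension. Sets of size $k$ have VC dimension $k$, so the last condition applies only when $k=o(n)$. The closest work is [FKMT26]. We take from it the idea of comparing an entropy potential at consecutive sample sizes by copying an observation. Its estimator is efficient and has polynomial rates, but its guarantee is vacuous when $d\ge n^2$. Proposition 1.3 adapts the linear-equation constructions of these papers.

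**Sample amplification.** Axelrod, Garg, Sharan, and Valiant [AGSV20] introduced amplification and showed that repeating observations achieves it for distributions of bounded support. A general theory appears in [AGHSV24]. Our Lemma 3.2 is a weighted form of the pair-counting calculation in [FKMT26, Lemma 3.4].

**Leave-one-out estimation.** The second-moment analysis of leave-one-out averages of stable functions is classical [RW78, DW79, BE02]; see [CDH25] for a recent treatment. Lemma 5.2(a) is this argument, and Lemma 5.2(b) extends it to deleted pairs of equal observations. We apply both to weights derived from the prior, whose stability we must first prove.

**Pinning lemmas.** Conditioning on a random number of variables makes the remaining ones nearly pairwise independent [Mon08, RT12]. The smoothed bound in [FKMT26, Section 7] has the same telescoping structure. These arguments average over the sample size and depend on the logarithm of the alphabet size. Theorem 1.2 holds at each sample size and has no dependence on the alphabet.

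## 2 Technical Overview

By the minimax theorem, it is enough to bound the posterior variance of $D(f_S)$ under every prior. If this variance is large, a fresh observation moves the predictive distribution on the selected event. Since the event has only $k$ points, the movement is visible in $H_{1/k}$. We must therefore show that a fresh observation does little to improve the prediction of probabilities of order $1/k$ or more.

On a small domain, one can argue as follows. A sample with one observation copied is distributed almost like a sample with one more fresh observation. Copying adds no information, so the fresh observation cannot help much either.

On a large domain this argument fails. Suppose that half of the mass lies on $k$ heavy points, and the rest is spread so thinly that it never produces a repetition. Then a copy of a light point is detected at once. When $n\ll k$, nearly all observed heavy points also occur only once, so the counts do not tell us what to copy. Hashing the domain into $O(k)$ cells does not remove the difficulty. The rule still sees the original observations, and Proposition 1.3(b) shows that a small number of cells is not enough.

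**Copying with advice.** Suppose that someone who knows $D$ tells us whether the last observation is heavy. If it is, we can safely copy it. Consequently, the benefit of a fresh observation is bounded in terms of the benefit of this advice (Lemma 4.1). We now need to show that the advice says little about the next observation.

**Reversing the prediction problem.** By Bayes' rule, the advice is informative about the next observation only to the extent that the next observation is informative about the advice. The second problem is easier, because the advice takes three values and can be predicted under a bounded loss. For a bounded loss, even an amplifier whose error tends to zero slowly shows that a fresh observation does not help. This amplifier, however, must work without advice.

**Letting the prior choose what to copy.** We copy an observation if the Bayes predictor, computed from the *other* observations, assigns it probability well above $1/n^2$. A light point rarely passes this test. The test depends on the sample, and so we need it to be stable.

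This appears circular, but a weak form of stability is available from the start. The advice has bounded entropy, and thus Lemma 4.1 already limits the typical change in the logarithm of a predictive probability. Spreading the cutoff of the test over a logarithmic window of width $U=\log(n^2/k)$ divides this change by $U$. The resulting weights are stable enough to complete the argument.

**Trimming.** Amplification errors are multiplied by the range of the potential, which would cost a factor of $\log k$. To avoid this, we copy only from the heaviest $\varepsilon$ fraction of the mass and measure the potential only on the remainder. If the two parts meet at probability $\lambda$, the potential has range $1+\log(1+k\lambda)$, while the main copying error is proportional to $1/(n\sqrt\lambda)$. For fixed $\varepsilon$, their product is $O(\sqrt k/n)$ uniformly over $\lambda\ge\varepsilon/k$.

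## 3 Preliminaries

### 3.1 Notation

Logarithms are natural, and all implied constants are absolute. In Sections 3–5, $D$ is drawn from a finitely supported prior, and $X_1,X_2,\ldots$ are independent draws from $D$. Expectations include the draw of $D$ unless we condition on it.

We write $S_t$ for the multiset $\{X_1,\ldots,X_t\}$. The multisets $S+x$, $S+2x$, and $S-x$ are obtained from $S$ by adding or removing copies of $x$. For a multiset $S$ of size $t$, let $q_S=\mathbb E[D\mid S_t=S]$, so that $q_t=q_{S_t}=\mathbb E[D\mid X_1,\ldots,X_t]$. We use $q_S$ only when all elements of $S$ lie in the support of $D$, and so it is always well defined.

### 3.2 A Shifted Relative Entropy

For $a,b>0$, let $\kappa(a,b)=a\log(a/b)-a+b$. Then
$$
(\sqrt a-\sqrt b)^2\le\kappa(a,b)\le\frac{(a-b)^2}{b},
\qquad
\kappa(a,b)\le|a-b|\max\{1,\log(a/b)\}.
\tag{1}
$$
For nonnegative vectors $p,q$ of total mass at most one, define
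$$
K_\tau(p,q)=\sum_x\kappa\big(p(x)+\tau,\;q(x)+\tau\big).
$$
We verify (1) and the following properties in Appendix A.

**Fact 3.1.** *Let $p,p',q,q'$ be nonnegative vectors of total mass at most one.*

*(a) $H_\tau(p,q)^2\le K_\tau(p,q)$. If $p$ and $q$ are distributions, then $K_\tau(p,q)\le\mathrm{KL}(p\Vert q)$.*

*(b) If $\|p\|_\infty\le\lambda$, then $K_\tau(p,q)\le\log(1+\lambda/\tau)+\|q\|_1$.*

*(c) If $p'\le p$ and $\|p-p'\|_1=\varepsilon$, then $K_\tau(p',p)\le\varepsilon$ and $K_\tau(p',q)\le8K_\tau(p,q)+8\varepsilon$.*

*(d) The difference $K_\tau(p,q)-K_\tau(p,q')$ is an affine function of $p$.*

*(e) $\sum_xp(x)\big|\log\frac{p(x)+\tau}{q(x)+\tau}\big|\le K_\tau(p,q)+2$.*

### 3.3 Copying with Fixed Weights

**Lemma 3.2.** *Fix $D$ and $t\ge1$. Let $a\colon\mathcal X\to[0,1]$ satisfy $\sum_xa(x)\le N$, and let $F$ be a $[0,1]$-valued function of multisets. For observations from $D$,*
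$$
\begin{aligned}
\big|\mathbb E[a(X_t)F(S_t)]-D(a)\,\mathbb EF(S_t)\big|&\le\frac1{\sqrt t},\\
\big|\mathbb E[a(X_t)F(S_t+X_t)]-D(a)\,\mathbb EF(S_{t+1})\big|&\le\frac{\sqrt{2N}}t+\frac2{\sqrt t}.
\end{aligned}
$$

*Proof.* In the first expectation, symmetry lets us replace $a(X_t)$ by $t^{-1}\sum_{i\le t}a(X_i)$. This average has mean $D(a)$ and variance at most $1/t$.

For the second bound, let
$$
L=\binom{t+1}2^{-1}\sum_{i<j\le t+1}\frac{\mathbf 1\{X_i=X_j\}\,a(X_i)}{D(X_i)} .
$$
Summing over the common value of $X_i$ and $X_j$ gives $\mathbb E[L\,F(S_{t+1})]=\mathbb E[a(X_t)F(S_t+X_t)]$ and $\mathbb EL=D(a)$. Each summand has second moment at most $N$. The product of two summands with one common index has expectation at most one, and summands with disjoint indices are independent. Therefore
$$
\operatorname{Var}L\le\frac{N+2(t-1)}{\binom{t+1}2}\le\frac{2N}{t^2}+\frac4t .
$$
Both claims follow from Cauchy–Schwarz. ∎

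## 4 Amplification with Advice

We call a random variable $V\in\{0,1,2\}$ *advice about $X_t$* if it is a function of $D$, $X_t$, and independent randomness. Its *value* at scale $\tau$ is
$$
J_\tau(V)=\mathbb E\,K_\tau(q_t^V,q_t),\qquad\text{where }q_t^V=\mathbb E[D\mid X_1,\ldots,X_t,V].
$$
Our first lemma bounds the effect of a fresh observation by the value of suitable advice.

**Lemma 4.1 (Amplification with advice).** *Let $t\ge1$, $\tau\in(0,1]$, and $\varepsilon\in(0,1/2]$. There are advice $V$ about $X_t$ with $\mathbb P(V\ne0)=\varepsilon$ and a vector $p$ determined by $S_{t+1}$ such that $0\le p\le q_{t+1}$, $\|q_{t+1}-p\|_1=\varepsilon$, and*
$$
\mathbb E\,K_\tau(p,q_t)\le\frac{8J_\tau(V)}\varepsilon+10\varepsilon+\frac3\varepsilon\left(\frac1{t\sqrt\tau}+\frac{1+\log(1+1/\tau)}{\sqrt t}\right).
\tag{2}
$$

The second lemma shows that all advice has small value. Given $n$ and $\tau\in(0,1]$, we set
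$$
r=n^2\tau,\qquad U=\log r,\qquad\delta=\frac{\log U}U,\qquad\sigma=\frac\tau{\sqrt r}.
\tag{3}
$$
Whenever we use these parameters, we assume that $r$ exceeds a sufficiently large absolute constant. Note that $n\ge\sqrt r$ and $n^2\sigma=\sqrt r$.

**Lemma 4.2 (Advice has small value).** *Every advice $V$ about $X_n$ satisfies $J_\tau(V)=O(\delta^{1/4}\log(1/\delta))$.*

We prove Lemma 4.2 in Section 5. Here we derive the two theorems and then prove Lemma 4.1.

We will use the following simplification of (2) twice. Suppose that Lemma 4.1 is applied with $n/2\le t\le n$, with $\varepsilon\ge1/U$, and at a scale $\tau'\in\{\sigma,\tau\}$. Then $1/(t\sqrt{\tau'})\le2r^{-1/4}$. Since $\tau'\ge n^{-2}$, the second term in parentheses is $O(\log n/\sqrt n)=O(r^{-1/5})$. As $Ur^{-1/5}=O(1/U)$, we obtain
$$
\mathbb E\,K_{\tau'}(p,q_t)=O\big(J_{\tau'}(V)/\varepsilon+\varepsilon\big).
\tag{4}
$$

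*Proof of Theorem 1.2.* Since $H_\tau\le\sqrt2$, we may assume that $r$ is large. Apply (4) with $t=n$, $\tau'=\tau$, and $\varepsilon=U^{-1/8}$. By Lemma 4.2,
$$
\mathbb E\,K_\tau(p,q_n)=O(U^{-1/8}\log^{5/4}U).
$$
The triangle inequality for $H_\tau$ and Fact 3.1(a),(c) give
$$
\mathbb E\,H_\tau(q_{n+1},q_n)\le\sqrt\varepsilon+\sqrt{\mathbb E\,K_\tau(p,q_n)}=O(U^{-1/16}\log^{5/8}U)=O(U^{-1/17}).\qquad∎
$$

*Proof of Theorem 1.1.* The set $[0,1]^{\mathcal X^n}$ of estimators is convex, and it is compact and metrizable in the product topology. The average risk under a finitely supported prior is convex in the estimator, continuous by dominated convergence, and linear in the prior. Under these conditions, the minimum over estimators and the supremum over priors can be exchanged [Fan53]. Thus it suffices to bound $\mathbb E\operatorname{Var}(D(f)\mid X_1,\ldots,X_n)$ for every such prior, where $f$ is the query selected from $(X_1,\ldots,X_n)$.

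Conditional on $X_1,\ldots,X_n$, the variables $D(f)^2$, $f(X_{n+1})D(f)$, and $f(X_{n+1})q_{n+1}(f)$ have the same expectation, and $f(X_{n+1})$ has expectation $q_n(f)$. Hence
$$
\mathbb E\operatorname{Var}(D(f)\mid X_1,\ldots,X_n)=\mathbb E\big[f(X_{n+1})\big(q_{n+1}(f)-q_n(f)\big)\big]\le\mathbb E|q_{n+1}(f)-q_n(f)| .
$$
Let $\tau=1/k$. For any distributions $q,q'$, factoring $q'(x)-q(x)$ as a difference of squares and applying Cauchy–Schwarz gives
$$
|q'(f)-q(f)|\le H_\tau(q',q)\Big(2\sum_xf(x)^2\big(q'(x)+q(x)+2\tau\big)\Big)^{1/2}\le\sqrt8\,H_\tau(q',q).
$$
Theorem 1.2 completes the proof. ∎

*Proof of Lemma 4.1.* For each $D$, list its atoms in nonincreasing order of probability and mark them until their total mass is $\varepsilon$, marking the last one fractionally if necessary. This defines $a_D\colon\mathcal X\to[0,1]$ with $D(a_D)=\varepsilon$. Let $\lambda_D$ be the probability of the last marked atom, and let $D^\flat(x)=(1-a_D(x))D(x)$. Then
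$$
\sum_xa_D(x)\le\varepsilon/\lambda_D,\qquad\|D^\flat\|_\infty\le\lambda_D,\qquad\|D^\flat\|_1=1-\varepsilon .
$$
Set $V=0$ with probability $1-a_D(X_t)$. Otherwise set $V=1$ if $\lambda_D\ge\varepsilon\tau$, and $V=2$ if $\lambda_D<\varepsilon\tau$. The event $\{V\ne0\}$ has probability $\varepsilon$ for every $D$, and so it is independent of $D$.

Let $p=\mathbb E[D^\flat\mid S_{t+1}]$. It is dominated by $q_{t+1}$ and has mass $1-\varepsilon$. We measure a prediction $q$ by the loss $\ell(q)=K_\tau(D^\flat,q)$. By Fact 3.1(b),
$$
0\le\ell(q)\le\Lambda_D:=1+\log(1+\lambda_D/\tau).
$$

**The gain from a fresh observation.** Conditioning on $X_1,\ldots,X_{t+1}$ and using Fact 3.1(d),(c), we have
$$
\mathbb E[\ell(q_t)-\ell(q_{t+1})]=\mathbb E[K_\tau(p,q_t)-K_\tau(p,q_{t+1})]\ge\mathbb E\,K_\tau(p,q_t)-\varepsilon .
\tag{5}
$$

**Simulating the observation.** Let $\hat q=q_{S_t+X_t}$ if $V=1$, and let $\hat q$ be the zero vector otherwise. Thus $\hat q$ is determined by $X_1,\ldots,X_t,V$. For fixed $D$, conditioning on $V\ne0$ multiplies the law of the observations by $a_D(X_t)/\varepsilon$. The first part of Lemma 3.2 gives
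$$
\mathbb E[\ell(q_t)\mid D]\le\mathbb E[\ell(q_t)\mid D,V\ne0]+\frac{\Lambda_D}{\varepsilon\sqrt t}.
$$
If $\lambda_D\ge\varepsilon\tau$, the second part gives
$$
\mathbb E[\ell(\hat q)\mid D,V\ne0]\le\mathbb E[\ell(q_{t+1})\mid D]+\frac{\Lambda_D}\varepsilon\left(\frac{\sqrt{2\varepsilon/\lambda_D}}t+\frac2{\sqrt t}\right).
$$
In this case the inequality $\log(1+z)\le\sqrt z$ implies
$$
\Lambda_D\sqrt{\varepsilon/\lambda_D}\le\sqrt{\varepsilon/\lambda_D}+\sqrt{\varepsilon/\tau}\le2/\sqrt\tau .
$$
If $\lambda_D<\varepsilon\tau$, then $\hat q=0$, and Fact 3.1(b) gives $\ell(\hat q)\le\varepsilon\le\ell(q_{t+1})+\varepsilon$.

Let $\eta$ denote the last term in (2). Averaging over $D$ and using $\lambda_D\le1$, we conclude that
$$
\mathbb E[\ell(q_t)-\ell(q_{t+1})]\le\mathbb E[\ell(q_t)-\ell(\hat q)\mid V\ne0]+\varepsilon+\eta .
\tag{6}
$$

**The gain from advice.** The vector $p'=\mathbb E[D^\flat\mid X_1,\ldots,X_t,V]$ is dominated by $q_t^V$ and has mass $1-\varepsilon$. By Fact 3.1(d),(c),
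$$
\mathbb E[\ell(q_t)-\ell(\hat q)\mid X_1,\ldots,X_t,V]=K_\tau(p',q_t)-K_\tau(p',\hat q)\le8K_\tau(q_t^V,q_t)+8\varepsilon .
$$
The expectation of the right-hand side given $V\ne0$ is at most $8J_\tau(V)/\varepsilon+8\varepsilon$. Combining this bound with (5) and (6) proves (2). ∎

## 5 Bounding the Value of Advice

We now prove Lemma 4.2, with the parameters in (3). The decision to copy an observation will be made by the weights
$$
w_S(x)=\min\left\{1,\ \frac1U\log\Big(1+\frac{q_S(x)}\sigma\Big)\right\}.
$$
They depend on the prior and on $S$, but not on the realized $D$. Directly from the definition,
$$
\sum_xw_S(x)\le\frac1{U\sigma},\qquad\text{and}\qquad w_S(x)\ge\frac14\ \text{ whenever }q_S(x)\ge\tau r^{-1/4}.
\tag{7}
$$
We need the weights to be stable when one observation is added, and also when two equal observations are added.

**Lemma 5.1 (Stable weights).** *Let $n/2\le t\le n$ and $S=S_t$, and let $X,Y$ be two further independent draws from $D$.*

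*(a) $\mathbb E|w_{S+Y}(X)-w_S(X)|=O(\delta)$.*

*(b) If $t<n$, then $\mathbb E\big[\mathbf 1\{D(Y)\ge\sigma\}\,|w_{S+2Y}(X)-w_S(X)|\big]=O(\delta)$.*

Stability yields a version of Lemma 3.2 for these weights. Define their true mass and its leave-one-out estimate by
$$
M_t=D(w_{S_t}),\qquad W=\frac1{n-1}\sum_{i=1}^{n-1}w_{S_{n-1}-X_i}(X_i).
$$

**Lemma 5.2 (Copying with data-dependent weights).**

*(a) $\mathbb E|W-M_{n-1}|=O(\sqrt\delta)$.*

*(b) Let $F$ be a random $[0,1]$-valued function of multisets that is independent of $X_1,\ldots,X_n$ given $D$. Then*
$$
\big|\mathbb E[w_{S_{n-2}}(X_{n-1})\,F(S_{n-1}+X_{n-1})]-\mathbb E[W\,F(S_n)]\big|=O(\sqrt\delta).
$$

We deduce Lemma 4.2 from these statements before proving them.

### 5.1 Proof of Lemma 4.2

Rename the observation that the advice concerns as $X_0$. The sample is now $X_0,\ldots,X_{n-1}$, and $X_n$ is fresh. Given $D$, the pair $(X_0,V)$ is independent of $X_1,\ldots,X_n$.

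For a multiset $S$ of size $t$, let $\pi_S\in\mathbb R^3$ be the conditional distribution of $V$ given $X_0$ and $S_t=S$. Write $\pi=\pi_{S_{n-1}}$ and $\pi'=\pi_{S_n}$. Finally, let
$$
q=q_{S_{n-1}+X_0},\qquad A=\{x:q(x)\ge\tau r^{-1/4}\}.
$$

**Predicting the advice.** Let $F(S)=\frac12\|e_V-\pi_S\|_2^2\in[0,1]$, where $e_V$ is the standard basis vector indexed by $V$. Given $X_0,\ldots,X_{n-1}$, the prediction $\pi$ minimizes the expected squared loss. The prediction $\pi_{S_{n-1}+X_{n-1}}$ and the weight $w_{S_{n-2}}(X_{n-1})$ are functions of these same observations. Using symmetry, then this optimality, and then Lemma 5.2(b), we get
$$
\begin{aligned}
\mathbb E[W\,F(S_{n-1})]&=\mathbb E[w_{S_{n-2}}(X_{n-1})\,F(S_{n-1})]\\
&\le\mathbb E[w_{S_{n-2}}(X_{n-1})\,F(S_{n-1}+X_{n-1})]\\
&\le\mathbb E[W\,F(S_n)]+O(\sqrt\delta).
\end{aligned}
$$
Since $\mathbb E[F(S_{n-1})-F(S_n)\mid X_0,\ldots,X_n]=\frac12\|\pi'-\pi\|_2^2$, it follows that
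$$
\mathbb E\big[W\|\pi'-\pi\|_2^2\big]=O(\sqrt\delta).
$$
By Lemmas 5.2(a) and 5.1(a), the same bound holds with $W$ replaced by $D(w_{S_{n-1}+X_0})$. This quantity is at least $D(A)/4$ by (7). We apply Cauchy–Schwarz over $X_n$, conditional on $D,X_0,\ldots,X_{n-1}$, and then Jensen's inequality, to obtain
$$
\mathbb E\big[\mathbf 1_A(X_n)\|\pi'-\pi\|_1\big]\le\sqrt{3\,\mathbb E\big[D(A)\|\pi'-\pi\|_2^2\big]}=O(\delta^{1/4}).
\tag{8}
$$

**Predicting the observation.** Condition on $X_0,\ldots,X_{n-1}$. For each $v$ with $\pi(v)>0$, let $q^v$ be the distribution of $X_n$ given also $V=v$. Then $J_\tau(V)=\mathbb E\sum_v\pi(v)K_\tau(q^v,q)$, and Bayes' rule reads
$$
\pi(v)\,q^v(x)=q(x)\,\pi_{S_{n-1}+x}(v).
\tag{9}
$$
In particular, $q^v\le q/\pi(v)$. If $\pi(v)<\delta$, Fact 3.1(a) therefore gives
$$
\pi(v)K_\tau(q^v,q)\le\pi(v)\log(1/\pi(v))\le\delta\log(1/\delta).
$$
If $\pi(v)\ge\delta$, then $q^v\le q/\delta$, and the two upper bounds in (1) give
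$$
\kappa\big(q^v(x)+\tau,\;q(x)+\tau\big)\le|q^v(x)-q(x)|\cdot
\begin{cases}
\log(1/\delta),&x\in A,\\
r^{-1/4}/\delta,&x\notin A.
\end{cases}
$$
By (9), $\pi(v)|q^v(x)-q(x)|=q(x)\,|\pi_{S_{n-1}+x}(v)-\pi(v)|$. We sum over $v$ and $x$ and recall that $q$ is the conditional distribution of $X_n$. This yields
$$
J_\tau(V)\le3\delta\log(1/\delta)+\log(1/\delta)\,\mathbb E\big[\mathbf 1_A(X_n)\|\pi'-\pi\|_1\big]+\frac{2r^{-1/4}}\delta .
$$
The last term is $O(\delta)$, and so (8) proves the lemma. ∎

### 5.2 Stability of the Weights

The proof uses Lemma 4.1 together with the trivial bound on the value of advice. It does not use Lemma 4.2.

*Proof of Lemma 5.1.* For (a), apply Lemma 4.1 at scale $\sigma$ with $\varepsilon=1/U$. By Fact 3.1(a), $J_\sigma(V)$ is at most the conditional mutual information $I(V;X_{t+1}\mid X_1,\ldots,X_t)$. This is at most the entropy of $V$, which is $O(\varepsilon\log(1/\varepsilon))$. Thus (4) gives
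$$
\mathbb E\,K_\sigma(p,q_t)=O(\log U).
$$
Identify $Y$ with $X_{t+1}$. Given $X_1,\ldots,X_{t+1}$, the draw $X$ has distribution $q_{t+1}$, which exceeds $p$ by total mass $\varepsilon$. Hence
$$
\begin{aligned}
\mathbb E|w_{S+Y}(X)-w_S(X)|
&\le\varepsilon+\frac1U\,\mathbb E\sum_xp(x)\left|\log\frac{q_{t+1}(x)+\sigma}{q_t(x)+\sigma}\right|\\
&\le\varepsilon+\frac1U\,\mathbb E\big[K_\sigma(p,q_t)+K_\sigma(p,q_{t+1})+4\big]=O(\delta).
\end{aligned}
$$
Here we used Fact 3.1(e) twice, and then Fact 3.1(c).

For (b), let $a(y)=\mathbf 1\{D(y)\ge\sigma\}$ and $\Delta=w_{S+2Y}(X)-w_{S+Y}(X)$. By (a), it suffices to show that $\mathbb E[a(Y)|\Delta|]=O(\delta)$. We bound the positive part of $\Delta$ and its mean separately.

Given $(S,Y)$, the draw $X$ has distribution $q_{S+Y}$. Using $\log z\le z-1$, we get
$$
\mathbb E\Delta_+\le\frac1U\,\mathbb E\sum_xq_{S+Y}(x)\,\frac{q_{S+2Y}(x)}{q_{S+Y}(x)+\sigma}\le\frac1U .
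$$
Next, fix $D$ and apply both parts of Lemma 3.2 at sample size $t+1$, with $N=1/\sigma$ and $F(S')=D(w_{S'})$. Both errors are $O(r^{-1/4})$, and thus
$$
\mathbb E[a(Y)\Delta\mid D]\ge D(a)\,\mathbb E[M_{t+2}-M_{t+1}\mid D]-O(r^{-1/4}).
$$
Part (a) at size $t+1$ gives $\mathbb E|M_{t+2}-M_{t+1}|=O(\delta)$. Therefore $\mathbb E[a(Y)\Delta]\ge-O(\delta)$. The identity $|\Delta|=2\Delta_+-\Delta$ finishes the proof. ∎

### 5.3 Copying with Data-Dependent Weights

*Proof of Lemma 5.2.* Let $\mu=\mathbb EM_n^2$. By Lemma 5.1(a), for $n-4\le t\le n$ we have
$$
\mathbb E|M_t-M_n|=O(\delta),\qquad\mathbb E[w_{S_t}(X)\,w_{S_t}(Y)]=\mathbb EM_t^2=\mu+O(\delta).
\tag{10}
$$
Here and below, $X$ and $Y$ are further independent draws from $D$.

**Deleting one observation.** We expand the products, and use Lemma 5.1(a) and (10) to obtain
$$
\begin{aligned}
\mathbb EW^2&\le\frac1{n-1}+\mathbb E[w_{S_{n-3}+Y}(X)\,w_{S_{n-3}+X}(Y)]\le\mu+O(\delta),\\
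\mathbb E[WM_{n-1}]&=\mathbb E[w_{S_{n-2}}(Y)\,w_{S_{n-2}+Y}(X)]\ge\mu-O(\delta).
\end{aligned}
$$
Thus $\mathbb E(W-M_{n-1})^2=O(\delta)$, which proves (a).

**Deleting a pair.** Again let $a(y)=\mathbf 1\{D(y)\ge\sigma\}$. By (7), for every $S$,
$$
\sum_yD(y)(1-a(y))\,w_S(y)\le1/U\le\delta.
\tag{11}
$$
Define
$$
L=\binom n2^{-1}\sum_{1\le i<j\le n}\frac{\mathbf 1\{X_i=X_j\}\,a(X_i)}{D(X_i)}\;w_{S_n-X_i-X_j}(X_i).
$$
Conditioning on $D$ and $F$ and summing over the common value of the pair gives
$$
\mathbb E[L\,F(S_n)]=\mathbb E\big[a(X_{n-1})\,w_{S_{n-2}}(X_{n-1})\,F(S_{n-1}+X_{n-1})\big].
\tag{12}
$$
By (11), removing the factor $a(X_{n-1})$ changes the right-hand side by at most $\delta$. Part (a) and (10) give $\mathbb E|W-M_n|=O(\sqrt\delta)$. It therefore remains to prove that $\mathbb E(L-M_n)^2=O(\delta)$.

We split $\mathbb EL^2$ according to the overlap of the two pairs of indices. Each summand of $L$ has second moment at most $1/\sigma$, so identical pairs contribute $O(1/(n^2\sigma))=O(r^{-1/2})$. The product of two summands with one common index has expectation at most one, so these terms contribute $O(1/n)$. For disjoint pairs, the product has expectation
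$$
\mathbb E\big[a(X)a(Y)\,w_{S_{n-4}+2Y}(X)\,w_{S_{n-4}+2X}(Y)\big]\le\mathbb E[w_{S_{n-4}}(X)\,w_{S_{n-4}}(Y)]+O(\delta),
$$
by two applications of Lemma 5.1(b). Together with (10), this gives $\mathbb EL^2\le\mu+O(\delta)$.

Finally, apply (12) to the function $F(S')=D(w_{S'})$. By Lemma 5.1(b), (11), and (10),
$$
\mathbb E[LM_n]=\mathbb E\big[a(Y)\,w_{S_{n-2}}(Y)\,w_{S_{n-2}+2Y}(X)\big]\ge\mu-O(\delta).
$$
Hence $\mathbb E(L-M_n)^2=O(\delta)$, as required. ∎

## 6 Lower Bounds

### 6.1 Small Supports and Small Partitions

The expected posterior variance under any prior is a lower bound on the worst-case error [FKMT26, Lemma 8.1]. As in [FKRTT26] and [FKMT26, Section 8.1], we arrange for the sample to fall one linear equation short of determining a hidden vector. Our two constructions ensure that this happens however many repetitions occur.

Both use the following calculation. Let $\theta\in\mathbb F_2^{j+1}$ and the rows $A_1,\ldots,A_m\in\mathbb F_2^{j+1}$ be independent and uniform, with the rows known to the rule and the estimator. Each observation includes a uniform coordinate $i\in[m]$ and the bit $b=\langle A_i,\theta\rangle$. Condition on the coordinates of the $n\le m/2$ observations. Suppose that the posterior of $\theta$ is uniform on the solutions of $j$ linear equations, whose coefficient vectors are independent, uniform, and independent of the rows at unobserved coordinates.

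The equations have rank $j$ with probability $\prod_{t=2}^{j+1}(1-2^{-t})\ge1/2$. They then have two solutions $\theta_0,\theta_1$, which we list in a fixed order. At each of the at least $m/2$ unobserved coordinates, the two solutions independently give different bits with probability $1/2$. With conditional probability at least $1/2$, they therefore differ on at least $m/4$ coordinates.

Let the rule select the event $\{b=\langle A_i,\theta_0\rangle\}$ when there are exactly two solutions, and the empty event otherwise. In the case just described, this event has probability $1$ under $\theta_0$ and at most $3/4$ under $\theta_1$. The expected posterior variance is thus at least
$$
\frac12\cdot\frac12\cdot\frac1{64}=\frac1{256}.
\tag{13}
$$
Some fixed choice of the rows attains this bound on average over the sample.

*Proof of Proposition 1.3.* For (a), take an independent vector $\theta^{(j)}\in\mathbb F_2^{j+1}$ and independent rows $A_i^{(j)}$ for each $j\in[n]$. An observation consists of a uniform $i\in[m]$ and the $n$ bits $\langle A_i^{(j)},\theta^{(j)}\rangle$. Every distribution in this prior has $m$ points in its support. If the sample has $j$ distinct coordinates, it gives exactly $j$ equations in $\theta^{(j)}$. The rule uses the $j$-th bit, and (13) applies.

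For (b), take $\theta\in\mathbb F_2^{n+1}$ and independent uniform hidden bits $\rho_1,\ldots,\rho_m$. An observation is
$$
\big(i,\ \langle A_i,\theta\rangle,\ z,\ \langle z,\theta\rangle+\rho_i\big),
$$
where $i\in[m]$ and $z\in\mathbb F_2^{n+1}$ are independent and uniform. The first two entries define a partition into $2m$ cells.

The first observation at coordinate $i$ reveals the equation with coefficient vector $A_i$, while $\rho_i$ masks its last entry. Let $z_i$ be its third entry. Each later observation at $i$ reveals one more equation, with coefficient vector $z+z_i$. Hence the sample gives exactly $n$ equations, with independent uniform coefficient vectors. After averaging over the hidden bits, all solutions have the same likelihood. Thus (13) applies with $j=n$, and the selected event is a union of cells. ∎

### 6.2 Impossibility of Amplification

*Proof of Proposition 1.4.* Let $D$ have $k$ heavy points of probability $1/(2k)$ and $N$ light points of probability $1/(2N)$, placed in $[N^2]$ by a uniformly random injection. We let $N\to\infty$ with $n$ and $k$ fixed. Call a sample *plausible* if it lies in the support of $D$, repeats no light point, and contains no point three times. A sample from $D^{n+1}$ fails to be plausible with probability at most
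$$
\binom{n+1}3\frac1{8k^2}+o(1)\le\frac1{48}+o(1).
$$

The output of $\mathsf{Amp}$ is longer than its input. Let $y$ be the smallest point that occurs more often in the output than in the input. There are three cases.

- If $y$ occurs at least twice in the input, the output is not plausible.
- If $y$ does not occur in the input, it lies in the support with conditional probability at most $(N+k)/(N^2-n)=o(1)$.
- If $y$ occurs once in the input, the output is plausible only if $y$ is heavy.

In the last case, condition on the input, the coins of $\mathsf{Amp}$, and the types of the other distinct observed points. If $i$ of these are heavy and $j$ are light, the odds that $y$ is heavy are
$$
\frac{k-i}{2k}:\frac{N-j}{2N}.
$$
Thus $y$ is heavy with conditional probability at most $1/2+o(1)$.

The output is therefore plausible with probability at most $1/2+o(1)$. Averaged over $D$, the total variation distance is at least $1/2-1/48-o(1)$, which exceeds $1/3$ for large $N$. ∎

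## 7 Open Questions

Theorem 1.1 locates the threshold for consistent estimation but leaves the rate open. Is the error bounded by a fixed power of $k/n^2$? Our logarithmic rate comes from the width of the window in the definition of the weights.

The weights also depend on the prior, and we do not know how to construct them from evaluations of the rule. Is there an estimator that uses $O(\sqrt k)$ observations and runs in time polynomial in $k$, given an oracle that lists the selected event?

Finally, sets of $k$ points and unions of cells of a partition into $k$ cells have the same VC dimension, while their sample complexities are $\Theta(\sqrt k)$ and $\Theta(k)$. It would be interesting to find a parameter of a class of events that determines the sample complexity for all rules with values in the class.

## Appendix A. Properties of the Shifted Relative Entropy

*Proof of (1).* Applying $\log z\le z-1$ to $z=\sqrt{b/a}$ gives $a\log(a/b)\ge2a-2\sqrt{ab}$, which is the lower bound. Applying it to $z=a/b$ gives $\kappa(a,b)\le(a-b)^2/b$. If $a\le b$, then $\kappa(a,b)\le b-a$ directly. If $a\ge b$, then $\kappa(a,b)=\int_b^a\log(z/b)\,dz\le(a-b)\log(a/b)$. ∎

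*Proof of Fact 3.1.* All sums below converge absolutely, because $\big|\log\frac{p(x)+\tau}{q(x)+\tau}\big|\le|p(x)-q(x)|/\tau$.

(a) The first inequality follows from (1). The log-sum inequality gives $\kappa(a+\tau,b+\tau)\le\kappa(a,b)$, with the usual conventions at zero. Summing over $x$ proves the second.

(b) Using $q(x)\ge0$ and $\tau\log(1+p(x)/\tau)\le p(x)$, we have
$$
\kappa(p(x)+\tau,q(x)+\tau)\le p(x)\log(1+p(x)/\tau)+q(x).
$$
Now sum over $x$.

(c) The first claim follows from $\kappa(a,b)\le b-a$ for $a\le b$. For the second, fix $x$ and let $a'=p'(x)+\tau$, $a=p(x)+\tau$, and $b=q(x)+\tau$. If $a'\ge b$, then $\kappa(a',b)\le\kappa(a,b)$ by monotonicity. If $a'<b$, then (1) gives
$$
\kappa(a',b)\le4(\sqrt{a'}-\sqrt b)^2\le8(\sqrt a-\sqrt b)^2+8(\sqrt a-\sqrt{a'})^2\le8\kappa(a,b)+8(a-a').
$$

(d) The difference equals $\sum_x\big[(p(x)+\tau)\log\frac{q'(x)+\tau}{q(x)+\tau}+q(x)-q'(x)\big]$.

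(e) The definition of $\kappa$ gives $a|\log(a/b)|\le\kappa(a,b)+|a-b|$. Apply this with $a=p(x)+\tau$ and $b=q(x)+\tau$, and use $\|p-q\|_1\le2$. ∎
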